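\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\operatorname{En}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}#1\end{minipage}}\end{center}}

\title{Neural Active Learning:\\ Simpler Proofs of the Performance Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the joint regret and label complexity guarantees of Awasthi, Dann, Gentile, Sekhari and Wang for streaming active learning with Neural Tangent Kernel (NTK) features. We give short proofs of both of their theorems: the one in which the complexity of the labeling function is known, and the one in which it is found by model selection. The proofs track a single quantity, the sum of squared margins over a set of rounds. The main observation is that this sum is small over the rounds a learner queries, even if the learner underestimates the complexity. As a by-product, two of the four elimination tests of the model selection algorithm can be removed.
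\end{abstract}

\section{Introduction}

Labels are often the expensive part of a learning problem. In streaming active learning, the learner sees one point at a time, predicts its label, and chooses whether to pay for seeing it. Two quantities must then be kept small together: the regret against the Bayes classifier and the number of labels requested.

Awasthi, Dann, Gentile, Sekhari and Wang~\cite{source} bounded both for wide ReLU networks under a low-noise condition. Their first theorem concerns a selective sampler that is given an upper bound $S$ on the complexity of the labeling function. Their second dispenses with this input. A master algorithm runs many samplers with different guesses of $S$, and discards them through four tests. The two proofs take 22 lemmas. Much of the effort goes into the learners whose guess is too small. These are treated as black boxes, so their regret and their number of queries have to be recovered from the tests they have passed. One is led to ask: \emph{how badly can a selective sampler actually behave when its guess is too small?}

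On the rounds where it asks for the label, it behaves as well as a correctly tuned one. The error bound for its least-squares estimate holds whatever the guess, and it queries only when this estimate is close to $1/2$. So the true label probability is close to $1/2$ as well. This leads to a proof in three steps. Call the sum of squared margins over a set of rounds its \emph{energy}.
\begin{enumerate}
\item The queried rounds of every learner have small energy.
\item Under low noise, a set of small energy is small and carries little regret.
\item Under model selection, an unqueried mistake either eliminates a learner, or occurs when the correctly tuned learner would have queried. The rounds of the second kind have small energy, because that learner does query a random sample of them.
\end{enumerate}
Steps 1 and 2 give the first theorem, and step 3 adds the second. Apart from textbook inequalities, we import only the convergence of the random network's kernel to the NTK, which \cite{source} also imports.

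\section{Preliminaries and Notation}\label{s:prel}

The pairs $(x_t,y_t)$, $t\in[T]=\{1,\dots,T\}$, are i.i.d., with $\|x_t\|=1$ and $y_t\in\{\pm1\}$. Put $x_{t,1}=(x_t,0)$ and $x_{t,-1}=(0,x_t)$. An unknown function $h$ gives the label probabilities $h_{t,a}=h(x_{t,a})=\P(y_t=a\mid x_t)$. The \emph{margin} $\mu_t=|h_{t,a}-\frac12|$ does not depend on $a$. We assume the low-noise condition~\cite{mt} with exponent $\alpha\ge0$:
\begin{equation}\label{e:noise}
\P(\mu_t<\epsilon)\le\epsilon^\alpha\qquad\text{for all }\epsilon\in(0,1/2).
\end{equation}
By left continuity it also holds at $\epsilon=1/2$. If $a_t$ is the prediction at round $t$, the \emph{regret} and the \emph{energy} of a set $A\subseteq[T]$ are
\[
R(A)=\sum_{t\in A}\bigl(\max_a h_{t,a}-h_{t,a_t}\bigr)\le 2\sum_{t\in A}\mu_t,
\qquad
\En(A)=\sum_{t\in A}\mu_t^2 .
\]
We write $R_T=R([T])$, and $N_T$ for the number of queries. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\|v\|_Z^2=v^\top Zv$.

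The network is $f(x,\theta)=\sqrt m\,W_n\sigma(\cdots\sigma(W_1x))$, with ReLU activation $\sigma$, width $m$ and depth $n\ge2$. The initial weights $\theta_0$ are independent, with law $N(0,2/m)$ in $W_1,\dots,W_{n-1}$ and $N(0,1/m)$ in $W_n$. The feature map is $\phi(x)=\nabla_\theta f(x,\theta_0)/\sqrt m$. For unit vectors $x,x'$, set $\Sigma^{(1)}=\widetilde H^{(1)}=\langle x,x'\rangle$ and
\[
\Sigma^{(k+1)}=2\E[\sigma(u)\sigma(v)],\qquad
\widetilde H^{(k+1)}=2\widetilde H^{(k)}\,\P(u\ge0,v\ge0)+\Sigma^{(k+1)},
\]
where $(u,v)$ is a centered Gaussian pair with unit variances and correlation $\Sigma^{(k)}$. The NTK~\cite{jacot} is $H(x,x')=(\widetilde H^{(n)}+\Sigma^{(n)})/2$.

\begin{fact}[\cite{arora}, Theorem 3.1, and \cite{daniely}]\label{f:ntk}
There is a constant $c_n$, polynomial in $n$, such that the following holds for all unit vectors $x,x'$, all $\epsilon\in(0,n]$ and all $\rho\in(0,1)$. If $m\ge c_n\epsilon^{-4}\log(n/\rho)$, then $|\langle\phi(x),\phi(x')\rangle-H(x,x')|\le\epsilon$ with probability at least $1-\rho$.\footnote{In the scaling of \cite{arora}, the inner product of the gradients concentrates at $\widetilde H^{(n)}$, and by \cite{daniely} its last-layer part concentrates at $\Sigma^{(n)}$. Our $\langle\phi(x),\phi(x')\rangle$ is the average of the two. The papers \cite{source,zhou} quote this result with $c_n=O(n^6)$. The value of $c_n$ plays no role below.}
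\end{fact}

From now on $H$ is the matrix of this kernel on the $2T$ points $x_{t,a}$, and $\lambda_0>0$ is its smallest eigenvalue. With $\h=(h_{t,a})\in\mathbb{R}^{2T}$, define
\begin{gather*}
S_{T,n}(h)=\|\h\|_{H^{-1}},\qquad S_h=\sqrt2\,S_{T,n}(h),\qquad L_H=\log\det(I+H),\\
D_\delta(S)=L_H\bigl(L_H+\log(1/\delta)+S^2\bigr),\qquad L(t,\rho)=\log\frac{5.2\,(\log 2t)^{1.4}}{\rho}.
\end{gather*}
The diagonal entries of $H$ equal $(n+1)/2$, so $\det(I+H)\ge1+\operatorname{tr}H\ge1+3T$. Hence
\begin{equation}\label{e:logs}
L_H\ge\log4>1,\qquad L(T,\rho)\le 2L_H+\log(1/\rho).
\end{equation}
Both theorems assume that
\begin{equation}\label{e:width}
m\ge768\,c_n\,T^4\lambda_0^{-4}\log(2Tn/\delta).
\end{equation}
The full statements in the appendix of \cite{source} have $T^2\vee\lambda_0^{-4}$ in place of $\lambda_0^{-4}$. The inputs of the algorithms are fixed in advance, while $\lambda_0$, $S_h$ and $L_H$ depend on the instances. Each theorem therefore bounds by $\delta$ the probability that its hypotheses hold and its conclusion fails.

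\subsection{Related work}

The algorithms and both guarantees are due to \cite{source}, whose June 2021 version we follow for numbering. We keep the outline of their argument that a correctly tuned learner survives, and their use of the disagreement test. The margin-based query rule and the split of the rounds at a margin level $\epsilon$ go back to Dekel, Gentile and Sridharan~\cite{dekel}. The linear representation of $h$ in Lemma~\ref{l:ntk} is from Zhou, Li and Gu~\cite{zhou}. The Gaussian mixture, the determinant potential and the Cauchy--Schwarz step are standard in linear bandits; see Abbasi-Yadkori, P\'al and Szepesv\'ari~\cite{abbasi}. Lemma~\ref{l:conc}(c) is the stitching argument of Howard et al.~\cite{howard}. Regret balancing is due to Pacchiano et al.~\cite{pacchiano}, and our step 3 is a scalar substitute for their randomized elliptical potential lemma. We prove what we need of all these tools.

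Later work on neural active learning~\cite{ban,zhu} and on selective sampling with regression oracles~\cite{sekhari} studies other algorithms, and we know of no other proof of the two theorems. To our knowledge, the new points here are the energy bound for learners that underestimate $S$, and its use in place of two elimination tests.

\section{Basic Algorithm}\label{s:basic}

The first algorithm of \cite{source} is optimistic ridge regression on the frozen features. We write it without the change of variable $\theta_t=\theta_0+Z_t^{-1}b_t/\sqrt m$ used there.

\algbox{
\textbf{Algorithm 1} (Frozen NTK selective sampler~\cite{source}).
Input: $\delta\in(0,1)$, $S\ge0$, $m$, $n$.\\
Draw $\theta_0$ and set $Z_0=I$, $b_0=0$. At round $t$:
\begin{enumerate}
\item Set $\beta_t=\sqrt{\log\det Z_{t-1}+2\log(1/\delta)}$, $w_{t,a}=\|\phi(x_{t,a})\|_{Z_{t-1}^{-1}}$ and
\[
U_{t,a}=\langle\phi(x_{t,a}),Z_{t-1}^{-1}b_{t-1}\rangle+(\beta_t+S)\,w_{t,a}.
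\]
\item Predict $a_t\in\arg\max_aU_{t,a}$. Write $\phi_t=\phi(x_{t,a_t})$ and $w_t=w_{t,a_t}$.
\item Set $B_t=2(\beta_t+S)w_t$ and $I_t=\ind{|U_{t,a_t}-\frac12|\le B_t}$.
\item If $I_t=1$, query $y_t$ and set $Z_t=Z_{t-1}+\phi_t\phi_t^\top$, $b_t=b_{t-1}+\ind{y_t=a_t}\phi_t$. Otherwise leave $Z$ and $b$ unchanged.
\end{enumerate}}

\begin{theorem}\label{t:basic}
Assume \eqref{e:noise}, \eqref{e:width} and $S\ge\sqrt2\,S_{T,n}(h)$. With probability at least $1-\delta$, Algorithm 1 satisfies both
\[
R_T=O\Bigl(D_\delta(S)^{\frac{\alpha+1}{\alpha+2}}\,T^{\frac1{\alpha+2}}\Bigr)
\qquad\text{and}\qquad
N_T=O\Bigl(D_\delta(S)^{\frac{\alpha}{\alpha+2}}\,T^{\frac2{\alpha+2}}\Bigr),
\]
with absolute constants.
\end{theorem}

This is Theorem 1 of \cite{source}, with $\log(1/\delta)$ in place of $\log(\log T/\delta)$. The proof is in Appendix~\ref{a:basic}. One two-sided matrix inequality gives both the representation of $h$ and the determinant bound, which is why the $T^6$ term disappears from the width. The queried rounds then have energy $O(D_\delta(S))$. This bounds $N_T$, and the regret needs no separate analysis because $R(A)\le2\sqrt{|A|\En(A)}$.

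\section{Model Selection}\label{s:modsel}

The second algorithm of \cite{source} runs a pool of $M$ copies of Algorithm 1. Learner $i$ has parameters $S_i\ge0$ and $d_i>0$, and its proposals at round $t$ are $a_{t,i}$, $I_{t,i}$ and $B_{t,i}$. Let $\cT_i=\{t:i_t=i\}$ be the rounds on which it is played, and $Q_i=\{t\in\cT_i:I_{t,i}=1\}$ those on which it obtains a label. The learners may or may not share $\theta_0$.

\algbox{
\textbf{Algorithm 2} (Model selection~\cite{source}).
Input: the pool, an exponent $\gamma\ge0$, and a confidence parameter $\eta$, which the learners also use. All learners start active.

At round $t$, draw an active learner $i_t$ with probabilities $p_{t,i}\propto d_i^{-(\gamma+1)}$ and predict $a_{t,i_t}$. If $I_{t,i_t}=1$, query $y_t$ and update learner $i_t$ only. Then apply four tests to the active learners. (A test over an empty set of rounds does nothing.)
\begin{enumerate}
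\item[(1)] \emph{Disagreement.} If $I_{t,i}=I_{t,j}=0$ and $a_{t,i}\ne a_{t,j}$, remove every learner whose $S$ is at most $S_i\wedge S_j$.
\item[(2)] \emph{Observed regret.} For a pair $i,j$ let $V=\{k\in Q_i\cap[t]:I_{k,j}=0,\ a_{k,i}\ne a_{k,j}\}$. Remove $i$ if
\[
\sum_{k\in V}\bigl(\ind{a_{k,i}\ne y_k}-\ind{a_{k,j}\ne y_k}\bigr)>\sum_{k\in V}(1\wedge B_{k,i})+1.45\sqrt{|V|\,L(|V|,\eta)}.
\]
\item[(3)] \emph{Label complexity.} With $s=|\cT_i\cap[t]|$, remove $i$ if
\[
|Q_i\cap[t]|>\inf_{0<\epsilon\le1/2}\Bigl(3\epsilon^\gamma s+\frac1{\epsilon^2}\sum_{k\in Q_i\cap[t]}\bigl(\tfrac14\wedge B_{k,i}^2\bigr)\Bigr)+2L\Bigl(s,\frac{\eta}{M\log_2(12t)}\Bigr).
\]
\item[(4)] \emph{The $d_i$ test.} Remove $i$ if $\sum_{k\in Q_i\cap[t]}(\frac12\wedge B_{k,i}^2)>8d_i$.
\end{enumerate}}

\begin{theorem}\label{t:modsel}
Assume \eqref{e:noise} and \eqref{e:width}, and run Algorithm 2 with $\gamma\le\alpha$ and $\eta=\delta/(7M)$. Suppose the pool contains a learner $\star$ with $S_\star\ge\sqrt2\,S_{T,n}(h)$ and $d_\star\ge5D_\eta(S_\star)$. With probability at least $1-\delta$, both
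\[
R_T=O\Bigl(M\,d_\star^{\,\gamma+1}\,T^{\frac1{\gamma+2}}\Bigr)
\qquad\text{and}\qquad
N_T=O\Bigl(M\,d_\star^{\frac{\gamma}{\gamma+2}}\,T^{\frac2{\gamma+2}}\Bigr),
\]
with constants depending only on $\gamma$.
\end{theorem}

Theorem 2 of \cite{source} is the case
\[
S_\star\le2\sqrt2\,S_{T,n}(h),\qquad d_\star=\Theta\Bigl(L_H\bigl(L_H+\log(M\log T/\delta)+S_{T,n}^2(h)\bigr)\Bigr).
\]
We have spelled out two conventions that its statement leaves implicit. First, probability $1-\delta$ is obtained after dividing the confidence parameter by a multiple of $M$. The original proof needs this too, since its Lemmas 11 and 12 give probability $1-M\delta$ at parameter $\delta$. Second, the lower constant in $\Theta$ must be large enough for $\star$ to pass test (4). Appendix A.2 of \cite{source} imposes a lower bound of the same form. We have not optimized our constant $5$, as the dyadic grid of pairs $(S_i,d_i)$ used there accommodates any constant.

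The additive terms $ML(T,\delta)$ of the original bounds are not needed here. Neither is the restriction $d_i=o(T^{1/(\gamma+2)})$ made in the original proof.

In our proof (Appendix~\ref{a:modsel}), tests (2) and (3) appear only when we check that they spare $\star$. They can thus be dropped, and then overestimating $\alpha$ no longer endangers $\star$.

\begin{corollary}\label{c:pruned}
Delete tests (2) and (3), allow any $\gamma\ge0$, and put $\kappa=\alpha\wedge\gamma$. Under the other hypotheses of Theorem~\ref{t:modsel}, with probability at least $1-\delta$,
\[
R_T=O\Bigl(M\,d_\star^{\,\gamma+1}\,T^{\frac1{\kappa+2}}\Bigr)
\qquad\text{and}\qquad
N_T=O\Bigl(M\,d_\star^{\frac{\kappa}{\kappa+2}}\,T^{\frac2{\kappa+2}}\Bigr).
\]
\end{corollary}

\section{Conclusions and Open Questions}

Both theorems of \cite{source} follow from one energy bound and one counting lemma. Underestimating $S$ harms a selective sampler only on the rounds it does not query, and the disagreement test already handles those. We have not revisited the extension to trained weights sketched in the appendix of \cite{source}. Two questions raised in that paper are not settled here.
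\begin{enumerate}
\item Can one adapt fully to $\alpha$? By Corollary~\ref{c:pruned}, an upper bound on $\alpha$ gives the right power of $T$, at the price of a higher power of $d_\star$.
\item Can the factor $d_\star^{\gamma+1}$ be reduced? In our proof it arises only in Lemma~\ref{l:unqueried}, from the small probability of playing $\star$.
\end{enumerate}

\appendix
\section{Appendix}

Sections~\ref{a:basic} and~\ref{a:modsel} prove the two theorems, and Section~\ref{a:anc} collects three standard tail bounds. We use two textbook inequalities.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ stays below $1/\rho$ at all times with probability at least $1-\rho$.
\item \emph{Hoeffding's lemma.} A centered variable $\xi$ with values in an interval of length $c$ satisfies $\E e^{\lambda\xi}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.
\end{itemize}
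For union bounds over dyadic scales, note that $\zeta(1.4)<3.11<5.2(\log2)^{1.4}$, so
\begin{equation}\label{e:dyadic}
\sum_{j\ge0}e^{-L(2^j,\rho)}=\frac{\rho\,\zeta(1.4)}{5.2\,(\log2)^{1.4}}\le\rho .
\end{equation}

\subsection{Proofs for Section~\ref{s:basic}}\label{a:basic}

The first lemma is all we need from the network. Let $G$ be the matrix with the $2T$ columns $\phi(x_{t,a})$, and let $K=G^\top G$.

\begin{lemma}\label{l:ntk}
Fix instances for which \eqref{e:width} holds. With probability at least $1-\delta/(7T)$ over $\theta_0$,
\begin{equation}\label{e:sandwich}
\tfrac12H\preceq K\preceq\tfrac32H .
\end{equation}
In that case $\h=G^\top u$ for some $u$ with $\|u\|\le S_h$, and $\log\det Z_t\le\frac32L_H$ for all $t$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{f:ntk} to the $4T^2$ entries, with $\epsilon=\lambda_0/(4T)$ and $\rho=\delta/(28T^3)$. Then $K-H$ has operator norm at most $2T\epsilon=\lambda_0/2$, which gives \eqref{e:sandwich}. Take $u=GK^{-1}\h$, so that $\|u\|^2=\h^\top K^{-1}\h\le S_h^2$. Since $Z_t\preceq I+GG^\top$, we have $\log\det Z_t\le\log\det(I+K)\le\log\det(I+\frac32H)\le\frac32L_H$.
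\end{proof}

Now consider one copy of Algorithm 1 with parameters $\delta$ and $S$, run alone or inside Algorithm 2. Let $a_t,I_t,B_t$ be its proposals, and $Q$ the set of rounds on which it obtains a label. Part (i) below makes no assumption on $S$.

\begin{lemma}\label{l:learner}
Condition on all instances and initial weights, and suppose that \eqref{e:sandwich} holds. With probability at least $1-\delta^4$:
\begin{enumerate}
\item[(i)] $\En(Q)\le144\,D_\delta(S\vee S_h)$ and $\sum_{t\in Q}(1\wedge B_t^2)\le36\,D_\delta(S)$.
\item[(ii)] If $S\ge S_h$, then at every round the regret of $a_t$ is at most $B_t$. Moreover, $I_t=1$ implies $\mu_t\le B_t$, and $I_t=0$ implies $h_{t,a_t}>\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_t=\sum_{k\in Q\cap[t]}(\ind{y_k=a_k}-h_{k,a_k})\phi_k$. Both $a_k$ and the event $k\in Q$ are determined before $y_k$ is seen. By Hoeffding's lemma, $\exp(2\langle v,z_t\rangle-\frac12v^\top(Z_t-I)v)$ is therefore a supermartingale for each $v$. So is its average over $v\sim N(0,I)$, which equals $(\det Z_t)^{-1/2}\exp(2\|z_t\|_{Z_t^{-1}}^2)$. By Ville's inequality, with probability at least $1-\delta^4$,
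\[
\|z_t\|_{Z_t^{-1}}^2\le\tfrac14\log\det Z_t+2\log(1/\delta)\le\beta_{t+1}^2\qquad\text{for all }t.
\]
Since $Z_t^{-1}b_t-u=Z_t^{-1}(z_t-u)$ and $Z_t\succeq I$, the least-squares estimate of $h_{t,a}$ errs by at most $(\beta_t+S_h)w_{t,a}$. That is,
\begin{equation}\label{e:conf}
(S-S_h)\,w_{t,a}\le U_{t,a}-h_{t,a}\le(2\beta_t+S+S_h)\,w_{t,a}.
\end{equation}

(i) For $t\in Q$, the query rule and \eqref{e:conf} give
\begin{equation}\label{e:key}
\mu_t\le|U_{t,a_t}-\tfrac12|+|U_{t,a_t}-h_{t,a_t}|\le4\bigl(\beta_t+(S\vee S_h)\bigr)w_t .
\end{equation}
For any $s\ge0$, Lemma~\ref{l:ntk} gives $(\beta_t+s)^2\le c:=4(L_H+\log(1/\delta)+s^2)$, and $c\ge1$. For $t\in Q$ we also have $1\wedge w_t^2\le\log_2(1+w_t^2)=\log_2(\det Z_t/\det Z_{t-1})$. Hence
\[
\sum_{t\in Q}\bigl(1\wedge(\beta_t+s)^2w_t^2\bigr)\le c\log_2\det Z_T\le9D_\delta(s).
\]
Taking $s=S\vee S_h$ and using \eqref{e:key} gives the first claim. Taking $s=S$ gives the second.

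(ii) When $S\ge S_h$, \eqref{e:conf} gives $\frac12+\mu_t=\max_ah_{t,a}\le U_{t,a_t}\le h_{t,a_t}+B_t$. In particular, $I_t=1$ exactly when $U_{t,a_t}\le\frac12+B_t$. All three claims can be read off this chain.
\end{proof}

The next lemma turns energy into size and regret. It holds for all sets $A$ at once, so $A$ may depend on the whole run.

\begin{lemma}\label{l:count}
Let $0\le\kappa\le\alpha$. Let $\cT\subseteq[T]$ be a random set for which membership of $t$ is decided before $x_t$ is drawn. With probability at least $1-\rho$:
\begin{enumerate}
\item[(i)] For all $t$ with $s=|\cT\cap[t]|\ge1$, all $A\subseteq\cT\cap[t]$ and all $\epsilon\in(0,\frac12]$,
\[
|A|\le3\epsilon^\kappa s+\En(A)/\epsilon^2+\tfrac32L(s,\rho)+3 .
\]
\item[(ii)] For all $A\subseteq\cT$ and all $E\ge\En(A)\vee L(T,\rho)$,
\[
|A|\le12\,E^{\frac\kappa{\kappa+2}}|\cT|^{\frac2{\kappa+2}},\qquad
R(A)\le7\,E^{\frac{\kappa+1}{\kappa+2}}|\cT|^{\frac1{\kappa+2}} .
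\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The case $\kappa=0$ is trivial. Otherwise put $\epsilon_j=\frac12\wedge2^{-j/\kappa}$, so that $\P(\mu_k<\epsilon_j)\le2^{-j}$. By Lemma~\ref{l:conc}(a) and \eqref{e:dyadic}, with probability at least $1-\rho$, for all $t$ and all $j\ge0$,
\[
|\{k\in\cT\cap[t]:\mu_k<\epsilon_j\}|\le\tfrac32\bigl(2^{-j}s+L(2^j,\rho)\bigr).
\]
Take the largest $j$ with $2^j\le s\wedge\epsilon^{-\kappa}$. Then $\epsilon\le\epsilon_j$ and $2^{-j}s\le2+2\epsilon^\kappa s$. So at most $3\epsilon^\kappa s+\frac32L(s,\rho)+3$ rounds of $A$ have margin below $\epsilon$. At most $\En(A)/\epsilon^2$ have margin $\epsilon$ or more.

(ii) Let $s=|\cT|$ and $F=E^{\kappa/(\kappa+2)}s^{2/(\kappa+2)}$. If $E\ge s$, then $|A|\le s\le F$. Otherwise $1\le L(s,\rho)\le E\le F$, and (i) with $\epsilon=\frac12(E/s)^{1/(\kappa+2)}$ gives $|A|\le(3+4+\frac32+3)F\le12F$. By Cauchy--Schwarz, $R(A)\le2\sqrt{|A|E}\le7\sqrt{FE}$.
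\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:basic}]
Use Lemma~\ref{l:ntk}, and Lemma~\ref{l:count} with $\cT=[T]$, $\kappa=\alpha$, $\rho=\delta/4$. Their events involve only the instances and weights, and hold together with probability at least $1-\delta/2$. Adding Lemma~\ref{l:learner} leaves probability at least $(1-\delta/2)(1-\delta^4)\ge1-\delta$.

We have $N_T=|Q|$, and $R_T=R(Q)$ by Lemma~\ref{l:learner}(ii). Apply Lemma~\ref{l:count}(ii) to $A=Q$ with $E=144D_\delta(S)$, which is admissible by Lemma~\ref{l:learner}(i) and \eqref{e:logs}.
\end{proof}

\subsection{Proofs for Section~\ref{s:modsel}}\label{a:modsel}

\paragraph{Additional notation.}
Write $d=d_\star$. We may assume $M\le T$ and $d\le T$, since otherwise the claimed bounds are at least $T$. By \eqref{e:logs} and $M\le1/\eta$,
\begin{equation}\label{e:d}
1\le\log(1/\eta)\le L(T,\eta/M)\le d .
\end{equation}
We work on the event that Lemmas~\ref{l:ntk} and~\ref{l:learner} hold for every learner, and that Lemma~\ref{l:count} holds with $\kappa=\gamma$ and $\rho=\eta/M$ for $[T]$ and for every $\cT_i$. Lemma~\ref{l:count} applies to $\cT_i$ because $p_{t,i}$ does not depend on $x_t$, so $i_t$ may be drawn first.

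Below we also invoke Lemma~\ref{l:conc}, always with $\rho=\eta$ and conditionally on all instances and initial weights. This conditioning fixes the identity of $\star$. Once a learner is removed, the sums involving it receive no further terms. All failure probabilities are added up in Section~\ref{a:together}.

\begin{lemma}\label{l:survive}
Learner $\star$ is never removed.
\end{lemma}
\begin{proof}
Test (1) could remove $\star$ only through a pair with $S_i,S_j\ge S_\star\ge S_h$. By Lemma~\ref{l:learner}(ii), both would then predict a label of probability above $\frac12$, so they would agree.

In test (2) for a pair $(\star,j)$, the $k$-th summand on the left has conditional mean $h_{k,a_{k,j}}-h_{k,a_{k,\star}}$. This is at most $1\wedge B_{k,\star}$ by Lemma~\ref{l:learner}(ii). Membership of $k$ in $V$ is decided before $y_k$ is seen, so Lemma~\ref{l:conc}(c) shows that the test does not fire.

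For test (3), apply Lemma~\ref{l:count}(i) to $A=Q_\star\cap[t]$. On this set $\mu_k^2\le\frac14\wedge B_{k,\star}^2$. Also $\frac32L(s,\eta/M)+3\le2L(s,\eta/M)+2\log\log_2(12t)$, because $L\ge1$ and $2\log\log_212>\frac52$. So the test does not fire.

In test (4), the sum is at most $36D_\eta(S_\star)\le8d$ by Lemma~\ref{l:learner}(i).
\end{proof}

\subsubsection{Queried Rounds}

\begin{lemma}\label{l:queried}
Every learner $i$ satisfies $|Q_i|=O\bigl(d^{\frac\gamma{\gamma+2}}T^{\frac2{\gamma+2}}\bigr)$ and $R(Q_i)=O\bigl(d^{\frac{\gamma+1}{\gamma+2}}T^{\frac1{\gamma+2}}\bigr)$.
\end{lemma}
\begin{proof}
Let $r=1\vee(d_i/d)$. If $S_i<S_h$, Lemma~\ref{l:learner}(i) gives $\En(Q_i)\le144D_\eta(S_h)\le29d$. If $S_i\ge S_h$, then $\mu_t\le\frac12\wedge B_{t,i}$ on $Q_i$. The learner had passed test (4) until its last query, so $\En(Q_i)\le8d_i+\frac14$. In both cases
\begin{equation}\label{e:energy}
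\En(Q_i)\le29\,rd .
\end{equation}
Since $\star$ stays active, $p_{t,i}\le r^{-(\gamma+1)}$. By Lemma~\ref{l:conc}(a) and \eqref{e:d}, either $|\cT_i|\le3d$ or $|\cT_i|\le3Tr^{-(\gamma+1)}$. In the first case both claims follow from $d\le T$. In the second, Lemma~\ref{l:count}(ii) with $\cT=\cT_i$ and $E=29rd$ gives
\[
|Q_i|=O\Bigl(\bigl((rd)^\gamma\,T^2r^{-2(\gamma+1)}\bigr)^{\frac1{\gamma+2}}\Bigr),\qquad
R(Q_i)=O\Bigl(\bigl((rd)^{\gamma+1}\,Tr^{-(\gamma+1)}\bigr)^{\frac1{\gamma+2}}\Bigr).
\]
The net powers of $r\ge1$ are $-1$ and $0$.
\end{proof}

\subsubsection{Unqueried Rounds}

\begin{lemma}\label{l:unqueried}
The rounds on which no label is requested carry regret $O\bigl(Md^{\gamma+1}T^{\frac1{\gamma+2}}\bigr)$.
\end{lemma}
\begin{proof}
Consider an unqueried round with positive regret and $I_{t,\star}=0$. Learner $\star$ predicts the Bayes label, so it disagrees with $i_t$ and test (1) removes a learner. This happens at most $M$ times. It remains to bound the regret of $W=\{t:I_{t,\star}=1\}$.

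Suppose first that all $d_i\ge1$, so that $p_{t,\star}\ge q:=1/(Md^{\gamma+1})$. The variable $\mu_t^2\ind{t\in Q_\star}$ has conditional mean at least $q\mu_t^2\ind{t\in W}$. Lemma~\ref{l:conc}(b), \eqref{e:d} and \eqref{e:energy} give
\[
q\En(W)\le2\bigl(\En(Q_\star)+\log(1/\eta)\bigr)\le60d .
\]
Lemma~\ref{l:count}(ii) with $\cT=[T]$ and $E=60Md^{\gamma+2}$ now bounds $R(W)$ as claimed.

For a general pool, call a learner \emph{tiny} if $d_i<1/16$. When a learner is first played it has $Z=I$ and $b=0$, and $\|\phi_t\|^2\ge\frac34$ by \eqref{e:sandwich}. Thus $B_t=2U_{t,a_t}\ge2$ and it queries. If it is tiny, test (4) removes it at once. Discard from $W$ the at most $M$ rounds on which a tiny learner is played. The previous paragraph then applies with $q=1/(M(16d)^{\gamma+1})$, if at round $t$ we also condition on whether $i_t$ is tiny.
\end{proof}

\subsubsection{Putting it all together}\label{a:together}

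\begin{proof}[Proof of Theorem~\ref{t:modsel}]
Sum Lemma~\ref{l:queried} over the $M$ learners and add Lemma~\ref{l:unqueried}. As for the failure probability, Lemmas~\ref{l:ntk} and~\ref{l:learner} contribute at most $M\eta$ each, using $\delta/(7T)\le\eta$. Lemma~\ref{l:count} contributes at most $2\eta$. Lemma~\ref{l:conc} was invoked $M$ times in Lemma~\ref{l:survive}, $M$ times in Lemma~\ref{l:queried}, and once in Lemma~\ref{l:unqueried}. The total is at most $(4M+3)\eta\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:pruned}]
Repeat the proof, using Lemma~\ref{l:count} with exponent $\kappa$. Lemma~\ref{l:queried} holds with $\kappa$ in place of $\gamma$, because $r^{-(\gamma+1)}\le r^{-(\kappa+1)}$. In Lemma~\ref{l:unqueried} the power of $T$ becomes $1/(\kappa+2)$, and that of $d$ becomes $(\gamma+2)(\kappa+1)/(\kappa+2)\le\gamma+1$.
\end{proof}

\subsection{Ancillary technical lemma}\label{a:anc}

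Part (c) is used only to match the numerical threshold of test (2).

\begin{lemma}\label{l:conc}
Let $(X_k)$ be adapted to a filtration $(\mathcal F_k)$, and let $\bar X_k=\E[X_k\mid\mathcal F_{k-1}]$. Each of the following holds with probability at least $1-\rho$, for all $t$ simultaneously.
\begin{enumerate}
\item[(a)] If $X_k\in[0,1]$, then $\sum_{k\le t}X_k\le\frac32\bigl(\sum_{k\le t}\bar X_k+\log(1/\rho)\bigr)$.
\item[(b)] If $X_k\in[0,1]$, then $\sum_{k\le t}\bar X_k\le2\bigl(\sum_{k\le t}X_k+\log(1/\rho)\bigr)$.
\item[(c)] If $X_k\in[-1,1]$ and $V$ is a random set with $\{k\in V\}\in\mathcal F_{k-1}$, then
$\sum_{k\in V\cap[t]}(X_k-\bar X_k)\le1.45\sqrt{vL(v,\rho)}$ whenever $v=|V\cap[t]|\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[0,1]$ we have $2^x\le1+x$ and $e^{-x}\le1-x/2$. Hence $\prod_{k\le t}2^{X_k}e^{-\bar X_k}$ and $\prod_{k\le t}e^{\bar X_k/2-X_k}$ are supermartingales. Ville's inequality gives (a) and (b), since $1/\log2<\frac32$.

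For (c), call the sum $Y_t$. By Hoeffding's lemma, $\exp(\lambda Y_t-\lambda^2v/2)$ is a supermartingale for each $\lambda$. For $j\ge0$ put $\ell_j=L(2^j,\rho)$ and $v_j=2^{j+1/2}$, and take $\lambda=\sqrt{2\ell_j/v_j}$. By Ville's inequality and \eqref{e:dyadic}, with probability at least $1-\rho$, for all $j$ and $t$,
\[
Y_t\le\frac{\ell_j}{\lambda}+\frac{\lambda v}2=\sqrt{\frac{v\ell_j}2}\,\Bigl(\sqrt{\frac{v_j}{v}}+\sqrt{\frac{v}{v_j}}\Bigr).
\]
Choose $j$ with $2^j\le v<2^{j+1}$. Then $\ell_j\le L(v,\rho)$, and the factor in parentheses is at most $2^{1/4}+2^{-1/4}<1.45\sqrt2$.
\end{proof}

\end{document}
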